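# Three sharp error laws for boundary-layer sliding mode observers of incrementally quadratic systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For systems with incrementally quadratic nonlinearities, the error of a boundary-layer sliding mode observer (BL-SMO) is known to be ultimately $O(\sqrt\eta)$, where $\eta$ is the layer width. In this paper, the worst-case error is determined up to constant factors for every observer that satisfies the design conditions of Chakrabarty et al. with full-rank disturbance matrices. The nonlinearity consists of finitely many blocks, each with one multiplier matrix. The worst case is taken over bounded disturbances and over time-dependent nonlinearities with a prescribed concave modulus of continuity, which is arbitrary above a fixed linear function. Exactly three laws occur, and a finite linear-algebraic test selects among them. For Hölder exponent $s$, they are $\eta$, $\eta^{(1+s)/2}$ and $\eta^{1/(2-s)}$. The first requires no modulus of continuity, and it holds whenever all blocks are scalar. Consequences for gain selection and disturbance recovery are derived.

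KEY WORDS: Unknown input observers, sliding mode, boundary layer, incremental quadratic constraints, modulus of continuity

## 1. INTRODUCTION

A sliding mode observer is usually implemented with a continuous injection, which is linear in a layer of width $\eta$ around the sliding manifold. A thin layer improves the estimate but makes the observer stiff. To choose the width, one needs to know how the error depends on it.

Chakrabarty, Buzzard, Żak, Zhu and Rundell [1] construct such observers for nonlinearities described by incremental multiplier matrices [2]. This class includes the monotone nonlinearities of [3], whose slopes may be unbounded. A quadratic Lyapunov argument in the tradition of [4] yields an ultimate error bound of order $\sqrt\eta$. A modulus of continuity is then brought in, separately, to recover the disturbance by filtering. The square root reappears in the later $\mathcal L_2$ theory, where the certified performance level is proportional to the inverse square root of the injection gain [5, Theorem 2].

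Two classical results suggest different answers for the true order. For Lipschitz systems, real and ideal sliding differ by $O(\eta)$ on finite intervals, with a constant that depends on the Lipschitz bound [6]. For monotone evolution equations, the standard estimate for the Yosida approximation has order $\sqrt\eta$ [7], and the continuous injection is a Yosida approximation of the relay. A similar gap between orders one and one half is known for time discretization [8]. To our knowledge, it has not been asked which order a given BL-SMO has, or how the multiplier and the modulus together determine it.

We answer this question for worst cases over bounded disturbances and time-dependent nonlinearities. Under the design conditions of [1] and Assumptions 1–3 below, our **contributions** are: (i) a classification of all designs into three types, with an error bound for each; (ii) matching lower bounds for every design, attained by one plant trajectory for all $\eta\in(0,1]$; (iii) an exact criterion for the existence of decoupling gains, which give the linear law; and (iv) a bound for recovering the disturbance without a filter, when the injection gain strictly exceeds the disturbance bound. The constants are independent of the modulus, so the sharp dependence on a Lipschitz constant follows as well.

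Our Lyapunov function is motivated by the theorem that successive projections onto finitely many affine subspaces remain bounded [9–11]. The lower bound uses a perturbed test function, as in [12].

Section 2 fixes notation. Section 3 contains the classification, its proof and the gain selection. Disturbance recovery is treated in Section 4, examples follow in Section 5, and Section 6 concludes.

## 2. NOTATION

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The orthogonal projector onto a subspace $\mathcal E$ is $\Pi_{\mathcal E}$. The range and pseudoinverse of a matrix $Z$ are $\operatorname{ran}Z$ and $Z^\dagger$. The function $\operatorname{sat}_\eta$ clips a scalar to $[-\eta,\eta]$, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

The constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the design (Definition 1). They never depend on $\eta$, the modulus, the nonlinearity or the trajectory. Throughout, $0<\eta\le1$.

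## 3. PROBLEM STATEMENT AND PROPOSED SOLUTION

### 3.1. Plant model and observer

The plant is

$$
\dot x=Ax+\sum_{i=1}^N B_{f,i}f_i(t,y,q_i)+B_gg(t,y)+Gw_x,\qquad y=Cx+Dw_y,\qquad q_i=C_{q,i}x. \tag{1}
$$

Known inputs are absorbed in the time dependence. Each **block** $f_i$ may be vector-valued. At fixed $(t,y)$, its increments satisfy

$$
m_i(\delta q_i,\delta f_i)\ge0,\qquad m_i(q,p)\triangleq q^\top X_iq+2q^\top Y_ip-p^\top Z_ip, \tag{2}
$$

where $X_i$ and $Z_i$ are symmetric. Let $\mathcal F$ be the class of all $f=(f_1,\dots,f_N)$ satisfying (2). The case $N=1$ is that of [1], and $N>1$ describes decoupled nonlinearities with a block-diagonal multiplier.

Put $\bar x=[x^\top\ w_y^\top]^\top$, $\bar E=[I\ \ 0]$, $\bar A=[A\ \ 0]$ and $\bar C=[C\ \ D]$. Fix $T_1,T_2$ with $T_1\bar E-T_2\bar C=I$, and write

$$
Q=T_1\bar A-L_1\bar C,\qquad B_i=T_1B_{f,i},\qquad \Gamma=T_1G,\qquad H_i=C_{q,i}\bar E-L_{2,i}\bar C .
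$$

**Assumption 1.** The matrices $D$ and $\Gamma$ have full column rank.

**Assumption 2.** The class $\mathcal F$ is nonempty.

**Assumption 3.** The disturbance $w_x$ is measurable, and $\|w_x(t)\|\le\rho_x$ for all $t$, where $\rho_x>0$.

The BL-SMO of [1] is

$$
\begin{aligned}
\dot\zeta&=Q\zeta+(L_1-QT_2)y+T_1B_gg+\sum_iB_if_i(t,y,C_{q,i}\bar E\hat{\bar x}+L_{2,i}e_y)+\Gamma\hat w,\\
\hat{\bar x}&=\zeta-T_2y,\qquad e_y=y-\bar C\hat{\bar x},\qquad \sigma=Fe_y,\qquad \hat w=\frac{\rho\,\sigma}{\max\{\eta,\|\sigma\|\}} .
\end{aligned} \tag{3}
$$

We consider Carathéodory solutions on $[0,\infty)$, and uniqueness is not needed. The error $e=\bar x-\hat{\bar x}=T_1x-\zeta$ is locally absolutely continuous and obeys

$$
\dot e=Qe+\sum_ib_i(e)+\Gamma(w_x-\hat w),\qquad b_i(e)\triangleq B_i\big[f_i(t,y,q_i)-f_i(t,y,q_i-H_ie)\big]. \tag{4}
$$

The time argument of $b_i$ is suppressed.

**Definition 1 (Design).** A **design** consists of the matrices in (1)–(3), a matrix $P\succ0$, and scalars $\alpha>0$ and $\rho\ge\rho_x$, such that $\Gamma^\top P=F\bar C$ and

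$$
2e^\top P\Big(Qe+\sum_iB_ip_i\Big)+\sum_im_i(H_ie,p_i)\le-2\alpha\,e^\top Pe\qquad\text{for all }e,p_1,\dots,p_N. \tag{5}
$$

These are the conditions of [1, Theorem 1]. Replacing $e$ by $P^{1/2}e$, **we take $P=I$ from now on**, so that $\sigma=\Gamma^\top e$. In the original coordinates, orthogonality of error vectors therefore means $P$-orthogonality.

### 3.2. Structure imposed by the design conditions

**Lemma 1.** *Every design has the following properties.*

*(i) Each $Z_i$ is positive semidefinite, and $B_ip=-H_i^\top Y_ip$ for $p\in\ker Z_i$.*

*(ii) There are matrices $R_i$ and quadratic forms $n_i$ such that*

$$
2\langle e,B_ip\rangle+m_i(H_ie,p)=n_i(e)-\|Z_i^{1/2}(p-R_ie)\|^2, \tag{6}
$$

$$
2\langle e,Qe\rangle+\sum_in_i(e)\le-2\alpha\|e\|^2. \tag{7}
$$

*(iii) There are matrices $\Delta_i$ such that, for all $q$, all $p\in\ker Z_i$ and all $p'\in\operatorname{ran}Z_i$,*

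$$
m_i(q,\Delta_iq+p+p')\ge2q^\top Y_ip-p'^\top Z_ip'. \tag{8}
$$

*Proof.* By (5), the left side of (6) is bounded above in $p$ for each $e$. Hence $Z_i\succeq0$ and $\operatorname{ran}(B_i^\top+Y_i^\top H_i)\subset\operatorname{ran}Z_i$, which proves (i). Completing the square with $R_i=Z_i^\dagger(B_i^\top+Y_i^\top H_i)$ gives (6). Setting $p_i=R_ie$ in (5) gives (7).

For (iii), drop the index and put $\tilde X=X+YZ^\dagger Y^\top$. Then

$$
m(q,Z^\dagger Y^\top q+p+p')=q^\top\tilde Xq+2q^\top Yp-p'^\top Zp'.
$$

Let $\Pi$ project onto $(Y\ker Z)^\perp$. By Assumption 2, $m(q,\cdot)$ takes a nonnegative value for every $q$, so $\Pi\tilde X\Pi\succeq0$. Choose $\Delta^0$ with range in $\ker Z$ and $2Y\Delta^0=-(I-\Pi)\tilde X(I+\Pi)$. For $\Delta=Z^\dagger Y^\top+\Delta^0$, the left side of (8) exceeds the right side by $q^\top\Pi\tilde X\Pi q\ge0$. ∎

**Definition 2 (Stiff Subspace).** The **stiff subspace** of block $i$ is $\mathcal U_i\triangleq B_i\ker Z_i$. We also put $\mathcal W_i\triangleq\operatorname{ran}B_i$ and $\mathcal G\triangleq\operatorname{ran}\Gamma$.

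Let $d_i(e)=\|Z_i^{1/2}(p-R_ie)\|$, where $p$ is the bracket in (4). From (2) and (6), we obtain for all $e,e'$

$$
2\langle e,b_i(e)\rangle\le n_i(e)-d_i(e)^2, \tag{9a}
$$

$$
\operatorname{dist}(b_i(e),\mathcal U_i)\lesssim\|e\|+d_i(e), \tag{9b}
$$

$$
2\langle e-e',b_i(e)-b_i(e')\rangle\le n_i(e-e'). \tag{9c}
$$

In particular,

$$
\tfrac{d}{dt}\|e\|^2\le-2\alpha\|e\|^2+2\sigma^\top(w_x-\hat w). \tag{10}
$$

The last term is at most $2\eta\rho_x$, which gives the bound of [1]. It is nonpositive if $\|\sigma\|\ge\eta$ or $w_x=0$.

### 3.3. Objective and overview of the proposed solution

Let $\Lambda=\max\{1,2\max_i\|\Delta_i\|\}$.

**Definition 3 (Modulus).** A **modulus** is a concave nondecreasing function $\gamma$ on $(0,\infty)$ with $\gamma(r)\ge\Lambda r$. The class $\mathcal F_\gamma$ consists of those $f\in\mathcal F$ for which $\|\delta f_i\|\le\gamma(\|\delta q_i\|)$ whenever $\delta q_i\ne0$.

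The lower bound on $\gamma$ ensures that $\mathcal F_\gamma$ is nonempty. Concavity gives

$$
\gamma(\lambda r)\le\lambda\gamma(r)\qquad(\lambda\ge1). \tag{11}
$$

Thus $\|b_i(e)\|\lesssim\gamma(\|e\|)$ for $f\in\mathcal F_\gamma$ and $e\neq0$. Also, $r^2/\gamma(r)$ increases strictly and continuously from $0$ to $\infty$. Hence the equation $r^2=\eta\gamma(r)$ has a unique positive root $r_\gamma(\eta)$, and $r_\gamma(\eta)\ge\eta$.

Our **objective** is to find the order of the largest value of $\limsup_{t\to\infty}\|e(t)\|$ over $\mathcal F_\gamma$ and over all trajectories. It is decided by the way in which the stiff subspaces are connected to $\mathcal G$.

**Definition 4 (Type of a Design).** Block $i$ **touches** a subspace $\mathcal E$ if $\mathcal U_i\not\perp\mathcal E$. The **linked** subspaces form the smallest family with two properties: it contains $\mathcal G$, and it contains $\mathcal E+\mathcal U_i$ whenever it contains $\mathcal E$, block $i$ touches $\mathcal E$, and $\dim\mathcal U_i=1$.

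A block that touches a linked subspace $\mathcal E$ is

- a **rotor** at $\mathcal E$ if $\dim\mathcal U_i\ge2$ and $\mathcal U_i\not\subset\mathcal E$;
- a **leak** at $\mathcal E$ if $\mathcal U_i\subset\mathcal E$ and $\mathcal W_i\not\subset\mathcal E$.

The design has **type I** if there is no rotor or leak at any linked subspace. It has **type III** if there is a rotor at $\mathcal G$. Otherwise it has **type II**.

There are at most $2^N$ linked subspaces, so this is a finite test. Define

$$
\Theta(\eta)\triangleq\begin{cases}\eta&\text{for type I},\\ \min\{\sqrt{\eta\gamma(\eta)},\sqrt\eta\}&\text{for type II},\\ \min\{r_\gamma(\eta),\sqrt\eta\}&\text{for type III}.\end{cases} \tag{12}
$$

Theorems 1 and 2 show that the worst-case ultimate error lies between two constant multiples of $\Theta(\eta)$. The main special cases have the following orders.

| Type | $\gamma(r)=Lr$, $L\ge\Lambda$ | $\gamma(r)=\Lambda(r^s+r)$, $0<s<1$ | Whole class $\mathcal F$ |
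|---|---|---|---|
| I | $\eta$ | $\eta$ | $\eta$ |
| II | $\min\{\eta\sqrt L,\sqrt\eta\}$ | $\eta^{(1+s)/2}$ | $\sqrt\eta$ |
| III | $\min\{\eta L,\sqrt\eta\}$ | $\eta^{1/(2-s)}$ | $\sqrt\eta$ |

The lower bounds in the last column follow by taking $\gamma(r)=1+\Lambda r$.

*Remark 1.* If $f_i$ is scalar-valued, then either $\mathcal U_i=\{0\}$, or $\mathcal U_i=\mathcal W_i$ is a line. Hence every design with scalar blocks has type I, whatever their number and slopes. This covers the nonlinearities $\cos q$ and $q|q|$ of the two simulation examples in [1].

### 3.4. Upper bounds on the observer error

The disturbance does not act on components of $e$ orthogonal to $\mathcal G$. The next lemma says when such a component $z$ inherits the decay in (7), although the nonlinearity is evaluated at $e$ and not at $z$.

**Lemma 2.** *There is $K\ge2$, depending only on the design, with the following property. Let $f\in\mathcal F$, $\delta>0$, $\|e-z\|\le\delta$ and $\|e\|\ge K\delta$. Suppose that each block $i$ satisfies one of these conditions:*

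*(a) $e-z\perp\mathcal U_i$;*

*(b) $z\perp\mathcal W_i$;*

*(c) $\dim\mathcal U_i=1$ and $\|\Pi_{\mathcal U_i}e\|\ge K\delta$;*

*(d) $f\in\mathcal F_\gamma$, $\|\Pi_{\mathcal U_i}e\|\le K\delta$ and $\|e\|^2\ge K^2\delta\gamma(\delta)$;*

*(e) $f\in\mathcal F_\gamma$ and $\|e\|^2\ge K\delta\gamma(\|e\|)$.*

*Then $2\langle z,Qe+\sum_ib_i(e)\rangle\le-\alpha\|e\|^2$.*

*Proof.* In this proof, implied constants are also independent of $K$ and $\delta$. We show for each block that

$$
2\langle z,b_i(e)\rangle\le n_i(e)+O(\|e\|^2/K). \tag{13}
$$

Since $\langle z-e,Qe\rangle=O(\|e\|^2/K)$, the lemma then follows from (7) for large $K$. Write $b=b_i(e)$, $d=d_i(e)$ and $\mathcal U=\mathcal U_i$.

*Cases (a) and (c).* There is $\theta$ with $|\theta-1|\le1/K$ and $z-\theta e\perp\mathcal U$. In (a), take $\theta=1$. In (c), take $\theta=\langle u,z\rangle/\langle u,e\rangle$, where $u$ spans $\mathcal U$. Since $\|z-\theta e\|\le2\|e\|/K$, inequalities (9a) and (9b) give

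$$
2\langle z,b\rangle\le\theta n_i(e)-\tfrac12d^2+O\big(\|e\|(\|e\|+d)/K\big).
$$

Maximizing over $d$ proves (13).

*Case (b).* Apply (9a) at $z$ to get $n_i(z)\ge2\langle z,b_i(z)\rangle=0=2\langle z,b\rangle$. Moreover, $n_i(z)=n_i(e)+O(\|e\|^2/K)$.

For the two remaining cases we start from

$$
2\langle z,b\rangle\le n_i(e)-d^2+2\delta\|b\|. \tag{14}
$$

*Case (e).* Here $\delta\|b\|\lesssim\delta\gamma(\|e\|)\le\|e\|^2/K$.

*Case (d).* It suffices to prove

$$
K\delta\|\Pi_{\mathcal U}b\|\lesssim\|e\|(\|e\|+d). \tag{15}
$$

Indeed, (9b) then gives the same bound for $K\delta\|b\|$, and we maximize (14) over $d$.

Suppose $\Pi_{\mathcal U}b\ne0$. As in the classical proof that monotone operators are locally bounded, we introduce a third point:

$$
e'=-2K\delta\,\frac{\Pi_{\mathcal U}b}{\|\Pi_{\mathcal U}b\|},\qquad b'=b_i(e').
$$

Then $\|e'\|\le2\|e\|$, and (11) gives $\|e'\|\|b'\|\lesssim K^2\delta\gamma(\delta)\le\|e\|^2$. By (9a), $d_i(e')\lesssim\|e\|$, and so $\operatorname{dist}(b',\mathcal U)\lesssim\|e\|$ by (9b). Consequently,

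$$
\langle e-e',b'\rangle\le\tfrac32\|e'\|\|b'\|+\|e\|\operatorname{dist}(b',\mathcal U)\lesssim\|e\|^2.
$$

Now (9c) yields $\langle e-e',b\rangle\lesssim\|e\|^2$. On the other hand,

$$
\langle e-e',b\rangle\ge K\delta\|\Pi_{\mathcal U}b\|-\|e\|\operatorname{dist}(b,\mathcal U).
$$

Together with (9b), these two estimates prove (15). ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and fix a design. For every modulus $\gamma$, every $f\in\mathcal F_\gamma$ and every $\eta\in(0,1]$, all solutions satisfy*

$$
\|e(t)\|\lesssim\exp(-\alpha t/4)\,\|e(0)\|+\Theta(\eta).
$$

*For a design of type I, this holds for every $f\in\mathcal F$.*

*Proof.* By (10), the estimate holds with $\sqrt\eta$ in place of $\Theta$. It remains to prove it with $\eta$, $\sqrt{\eta\gamma(\eta)}$ or $r_\gamma(\eta)$, according to the type.

Let $\mathfrak E$ be the family of all linked subspaces for type I, and let $\mathfrak E=\{\mathcal G\}$ otherwise. Choose $a\ge1$ with $\|\Pi_{\mathcal G}e\|\le a\|\Gamma^\top e\|$ for all $e$. Choose $s_0>0$ such that $\operatorname{dist}(u,\mathcal E)\ge s_0$ whenever $\mathcal E$ is linked and a unit vector $u\notin\mathcal E$ spans some $\mathcal U_i$. Set

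$$
\lambda=1+\frac{K+1}{s_0},\qquad \delta_{\mathcal E}=a\eta\,\lambda^{\dim\mathcal E-\dim\mathcal G},
$$

$$
V(e)=\max\Big\{\|e\|^2,\ \max_{\mathcal E\in\mathfrak E}\big(\|e-\Pi_{\mathcal E}e\|^2+\delta_{\mathcal E}^2\big)\Big\}.
$$

For the three types respectively, let $R$ be $K\max_{\mathfrak E}\delta_{\mathcal E}$, $Ka\sqrt{\eta\gamma(\eta)}$ or $Ka\,r_\gamma(\eta)$. In each case $R\ge K\delta_{\mathcal E}$ for all $\mathcal E\in\mathfrak E$, and $\|e\|^2\le V\le\|e\|^2+R^2$.

We claim that $\dot V\le-\alpha\|e\|^2$ at almost every time at which $\|e\|\ge R$. Consider a time at which (4) holds and $V(e(\cdot))$ is differentiable. Then $\dot V$ equals the derivative of any term attaining the maximum, because the difference between $V$ and that term has a minimum there.

If $V=\|e\|^2$, then $\|\Pi_{\mathcal G}e\|\ge a\eta$. Hence $\|\sigma\|\ge\eta$, and (10) proves the claim.

Otherwise, let $\mathcal E$ attain the maximum, and put $z=e-\Pi_{\mathcal E}e$ and $\delta=\delta_{\mathcal E}$. Comparison with the term $\|e\|^2$ gives $\|e-z\|\le\delta$. Since $z\perp\mathcal G$,

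$$
\dot V=2\Big\langle z,Qe+\sum_ib_i(e)\Big\rangle .
$$

We verify the hypotheses of Lemma 2. A block that does not touch $\mathcal E$ satisfies (a), so let block $i$ touch $\mathcal E$.

*Type I.* If $\mathcal U_i\subset\mathcal E$, then (b) holds because there is no leak. If not, $\mathcal U_i$ is spanned by a unit vector $u$ because there is no rotor. Then $\mathcal E'=\mathcal E+\mathcal U_i$ is linked. Comparison with the term of $\mathcal E'$ gives

$$
\|\Pi_{\mathcal E'}z\|^2\ge(\lambda^2-1)\delta^2\ge(\lambda-1)^2\delta^2 .
$$

Therefore

$$
|\langle u,e\rangle|\ge|\langle u,z\rangle|-\delta=\operatorname{dist}(u,\mathcal E)\|\Pi_{\mathcal E'}z\|-\delta\ge K\delta,
$$

and (c) holds.

*Type II.* Here $\mathcal E=\mathcal G$, and $\|e\|^2\ge K^2\delta\gamma(\delta)$ by (11). If $\mathcal U_i\subset\mathcal G$, then $\|\Pi_{\mathcal U_i}e\|\le\delta$ and (d) holds. If not, then $\dim\mathcal U_i=1$, so (c) or (d) holds.

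*Type III.* By (11), $\eta\gamma(\|e\|)\le r_\gamma(\eta)\|e\|$. Hence $K\delta\gamma(\|e\|)\le R\|e\|\le\|e\|^2$, which is (e).

This proves the claim. If $V\ge2R^2$, then $\|e\|^2\ge V/2\ge R^2$, so $\dot V\le-\alpha V/2$. Thus $V(e(t))\le\max\{\exp(-\alpha t/2)V(e(0)),\,2R^2\}$, and the theorem follows. ∎

### 3.5. Attainment of the bounds

A rotor or a leak can turn a fast oscillation inside the layer into a slow drift along it. To respect the modulus, we first need a bounded monotone map that is skew-symmetric near the origin.

**Lemma 3.** *There are odd monotone maps $\psi_\chi:\mathbb R^2\to\mathbb R^2$, affine in $\chi\in[-1,1]$, uniformly bounded and uniformly Lipschitz, such that $\psi_\chi(v)=\chi Jv$ for $\|v\|\le1$.*

*Proof.* With $r=\|v\|$, put

$$
\psi_\chi(v)=\chi h_1(r)Jv+3h_2(r)\frac vr,\qquad h_1=\min\{1,(3-r)_+\},\quad h_2=\min\{2,(r-1)_+\}.
$$

Only monotonicity needs proof. The Jacobian of the second term is symmetric, with eigenvalues $3h_2'$ and $3h_2/r$. These are nonnegative, and they are at least $3/2$ for $2<r<3$. The symmetric part of the Jacobian of the first term has norm $|\chi|r/2\le3/2$ on that annulus and vanishes almost everywhere outside it. ∎

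**Lemma 4.** *There is $T>0$, depending only on the design, with the following property. For every modulus $\gamma$ and every $\eta\in(0,1]$, there exist*

- *a continuous $\varphi=(\varphi_j(t,q))_j\in\mathcal F_\gamma$, odd and $O(1/\eta)$-Lipschitz in $q$, and*
- *a smooth $w_x$ with $\|w_x\|\le\rho_x$,*

*such that the solution of (4) with $b_j(e)=B_j\varphi_j(t,H_je)$ and $e(0)=0$ satisfies $\max_{[0,T]}\|e\|\gtrsim\Theta(\eta)$.*

*Proof.* **Step 1: a bound of order $\eta$.** Take $\varphi_j=\Delta_jq$ and a constant $w_x$ of norm $\rho_x$. Put $A_0=Q+\sum_jB_j\Delta_jH_j$. Integrating (4) and using $\|\hat w\|\le\rho\|\sigma\|/\eta$ gives

$$
T\|\Gamma w_x\|\le\big(1+T\|A_0\|+T\rho\|\Gamma\|^2/\eta\big)\max_{[0,T]}\|e\| .
$$

So $\max\|e\|\gtrsim\eta$ for any $T$ fixed by the design. This settles type I. From now on, let block $i$ be a rotor or a leak at a linked subspace $\mathcal E$. For type III, take a rotor at $\mathcal E=\mathcal G$.

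**Step 2: a drift direction.** We choose a matrix $A_1$ and a vector $v\perp\mathcal E$ such that $\xi\triangleq A_1^\top v\not\perp\mathcal E$.

For a rotor, $\Pi_{\mathcal U_i}\mathcal E$ and $\Pi_{\mathcal U_i}\mathcal E^\perp$ are nonzero and together span $\mathcal U_i$. Since $\dim\mathcal U_i\ge2$, there are $v'\in\mathcal E$ and $v\perp\mathcal E$ whose projections onto $\mathcal U_i$ are independent. Let $u,u'$ be an orthonormal basis of the plane spanned by these projections, and put $A_1=uu'^\top-u'u^\top$. Then $\langle v,A_1v'\rangle\ne0$.

For a leak, choose a unit vector $u\in\mathcal U_i$. Choose also $p'\in\operatorname{ran}Z_i$ with $B_ip'\notin\mathcal E$ and $p'^\top Z_ip'\le1$. Put $A_1=B_ip'u^\top$ and $v=(I-\Pi_{\mathcal E})B_ip'$. Then $\xi=\|v\|^2u$ is a nonzero vector of $\mathcal E$.

**Step 3: a path from the disturbance.** Form the graph whose vertices are $\mathcal G$ and the lines used to build $\mathcal E$, with edges between nonorthogonal vertices. It is connected, and some vertex is not orthogonal to $\xi$. Take a shortest path $\mathcal G,\mathbb Ru_1,\dots,\mathbb Ru_\ell$ from $\mathcal G$ to the set of such vertices, with $\|u_k\|=1$. For type III, $\ell=0$. Put

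$$
\mathcal D=\Gamma\Gamma^\top+\sum_{k=1}^\ell u_ku_k^\top,
$$

with the additional term $uu^\top$ in the case of a leak. Then $\mathcal Dv=0$ and $\Gamma^\top v=0$.

In the sequence $\mathcal G,u_1,\dots,u_\ell,\xi$, two members are nonorthogonal exactly when they are neighbors. Hence only one term survives in the expansion

$$
\Gamma^\top\mathcal D^\ell\xi=\Gamma^\top u_1\langle u_1,u_2\rangle\cdots\langle u_\ell,\xi\rangle\ne0 .
$$

For $\ell=0$, this reads $\Gamma^\top\xi\neq0$. The rational function $\lambda\mapsto\Gamma^\top(\mathcal D-\lambda I)^{-1}\xi$ is therefore not identically zero. Choose $\nu>0$ such that it is nonzero at $\lambda=\mathrm i\nu$, and set

$$
\phi(\tau)=\operatorname{Re}\big[(\mathcal D-\mathrm i\nu I)^{-1}\xi\,\exp(\mathrm i\nu\tau)\big],\qquad T=2\pi/\nu .
$$

This $T$-periodic function satisfies

$$
\phi'=\mathcal D\phi-\xi\cos\nu\tau,\qquad \Gamma^\top\phi\not\equiv0. \tag{16}
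$$

**Step 4: the nonlinearity.** For each unit vector $u\in\mathcal U_j$ selected above, choose $p_u\in\ker Z_j$ with $B_jp_u=-u$. Put $s_u(q)=q^\top Y_jp_u$. By Lemma 1(i), $s_u(H_je)=\langle u,e\rangle$.

Let $\omega\ge1$ and $\chi(t)=\cos(\nu\omega^2t)$. Starting from $\varphi_j=\Delta_jq$, add the following terms:

- $\omega^2p_{u_k}\operatorname{sat}_\eta(s_{u_k}(q))$ to the block of each $u_k$;
- $(\omega^2p_u+\omega\chi p')\operatorname{sat}_\eta(s_u(q))$ to block $i$, for a leak;
- $\eta\omega^2\,[p_u\ \ p_{u'}]\,\psi_\chi\big((s_u(q),s_{u'}(q))/(\eta\omega)\big)$ to block $i$, for a rotor.

These blocks are distinct. For a rotor this follows from the dimensions, and for a leak $u=\pm u_k$ would shorten the path.

Each block satisfies (2), by (8). For the first and third kinds of term, this is the monotonicity of $\operatorname{sat}_\eta$ and $\psi_\chi$. For a leak, let $\delta\varsigma$ be the increment of $\operatorname{sat}_\eta(s_u)$. The right side of (8) is then at least $\omega^2(2\,\delta s_u\,\delta\varsigma-\delta\varsigma^2)\ge0$.

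Over a distance $r$, each added term changes by at most $c_1\eta\omega^2\min\{r/r_0,1\}$. Here $c_1\ge1$ depends only on the design, $r_0=\eta$ for type II, and $r_0=\eta\omega$ for type III. Set

$$
\kappa=\frac1{2c_1},\qquad\omega=\frac{\kappa\Theta}{\eta}.
$$

If this gives $\omega<1$, then $\Theta\lesssim\eta$ and Step 1 suffices. Otherwise $1\le\omega^2\le1/\eta$, which gives the required Lipschitz bound.

We have $\eta\omega^2\le\kappa\gamma(r_0)$. For type II, this follows from $\Theta^2\le\eta\gamma(\eta)$. For type III, it follows from $\Theta^2\le\eta\gamma(\Theta)$ and $\kappa\gamma(\Theta)\le\gamma(\kappa\Theta)$. By (11), each added term therefore changes by at most $\gamma(r)/2$. Also $\|\Delta_j\|r\le\gamma(r)/2$, so $\varphi\in\mathcal F_\gamma$.

Write $e_{\mathcal D}=\Pi_{\operatorname{ran}\mathcal D}e$. On the region $\|e_{\mathcal D}\|\le\eta$, $\|e\|\le\eta\omega$, no truncation is active, and

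$$
Qe+\sum_jB_j\varphi_j(t,H_je)=\mathcal A(t)e,\qquad \mathcal A\triangleq A_0+\omega\chi A_1-\omega^2(\mathcal D-\Gamma\Gamma^\top). \tag{17}
$$

By (5), $\langle e,\mathcal Ae\rangle\le-\alpha\|e\|^2$ on this region, and hence everywhere by homogeneity.

**Step 5: the disturbance.** For $\varepsilon>0$, let $e$ solve the linear equation

$$
\dot e=\mathcal Ae+\omega^2\Gamma\big(\varepsilon\eta\,\Gamma^\top\phi(\omega^2t)-\sigma\big),\qquad\sigma=\Gamma^\top e,\quad e(0)=0. \tag{18}
$$

Completing the square in $\sigma$ gives $\frac d{dt}\|e\|^2\le-2\alpha\|e\|^2+O(\varepsilon^2\eta^2\omega^2)$. Thus $\|e\|\lesssim\varepsilon\eta\omega$. Projecting (18) now gives

$$
\dot e_{\mathcal D}=-\omega^2\mathcal De_{\mathcal D}+O(\varepsilon\eta\omega^2),
$$

so $\|e_{\mathcal D}\|\lesssim\varepsilon\eta$ and $\|\sigma\|\lesssim\varepsilon\eta$. Define

$$
w_x(t)=(\rho/\eta-\omega^2)\,\sigma(t)+\varepsilon\eta\omega^2\,\Gamma^\top\phi(\omega^2t).
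$$

Since $\eta\omega^2\le1$, we have $\|w_x\|\lesssim\varepsilon$. The constants in these estimates are independent of $\varepsilon$. Fix $\varepsilon$, depending only on the design, so small that $\|w_x\|\le\rho_x$, $\|\sigma\|\le\eta$, and (17) applies along $e$. Then $e$ solves (4).

**Step 6: the drift.** Differentiate $\langle v+\omega^{-1}\phi(\omega^2t),e\rangle$ along (18), and use $\mathcal Dv=0$ and $\Gamma^\top v=0$. The term $\omega\langle\phi'+\chi\xi-\mathcal D\phi,e\rangle$ vanishes by (16). What remains is

$$
\frac d{dt}\big\langle v+\omega^{-1}\phi(\omega^2t),e\big\rangle=\varepsilon\eta\omega\,\|\Gamma^\top\phi(\omega^2t)\|^2+O(\|e\|).
$$

The interval $[0,T]$ contains $\lfloor\omega^2\rfloor\ge\omega^2/2$ full periods of $\phi(\omega^2t)$. Hence $\int_0^T\|\Gamma^\top\phi(\omega^2t)\|^2dt\gtrsim1$. Integration yields $\max_{[0,T]}\|e\|\gtrsim\eta\omega=\kappa\Theta$. ∎

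The construction in Lemma 4 depends on $\eta$. We now remove that dependence.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix a design. For every modulus $\gamma$, there exist a time-dependent $f\in\mathcal F_\gamma$, a piecewise smooth $w_x$ with $\|w_x\|\le\rho_x$, and a trajectory of (1) with $g=0$ and $w_y=0$, such that*

$$
\limsup_{t\to\infty}\|e(t)\|\gtrsim\Theta(\eta)
$$

*for every $\eta\in(0,1]$ and every initial observer state. On each bounded time interval, $f$ is globally Lipschitz in $q$.*

*Proof.* Choose $\eta_k\in(0,1]$ such that every point of $(0,1]$ is a limit of a subsequence. Divide the time axis into consecutive stages. Stage $k$ begins with a rest of length $k$, during which $\varphi_j=\Delta_jq$ and $w_x=0$. It ends with an interval of length $T$ carrying the pair $(\varphi,w_x)$ of Lemma 4 for $\eta_k$.

Let $x$ solve $\dot x=Ax+Gw_x$, and set $f_j(t,y,q)=\varphi_j(t,q-C_{q,j}x(t))$. Then $f\in\mathcal F_\gamma$ vanishes along $x$, so $x$ solves (1). Since $\varphi_j$ is odd, $b_j(e)=B_j\varphi_j(t,H_je)$.

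Fix $\eta$ and a subsequence with $\eta_k\to\eta$. By (10), $e$ is bounded, and its value at the end of the $k$th rest tends to zero. Along the subsequence, the injection maps for $\eta_k$ converge uniformly to the map for $\eta$, and the Lipschitz constants in Lemma 4 stay bounded. By Grönwall's inequality, the distance between $e$ and the solution in Lemma 4 tends to zero, uniformly over the last interval of stage $k$. Since $\Theta$ is continuous, the result follows. ∎

### 3.6. Selecting gains that give the linear law

Let $\mathcal U=\sum_i\mathcal U_i$. Call a design **decoupled** if $\mathcal U\perp\mathcal G$. Such a design has type I, since no block touches $\mathcal G$. The gains do not affect $\mathcal U$ or $\mathcal G$, but they do affect the inner product.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that a design exists. A decoupled design with the same $T_1,T_2$ and multipliers exists if and only if $\bar C\mathcal U\cap\bar C\mathcal G=\{0\}$.*

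*Proof.* In a decoupled design, $F\bar C$ vanishes on $\mathcal U$ and is injective on $\mathcal G$. This proves necessity.

Conversely, start from any design, normalized to $P=I$. Since $F\bar C\Gamma=\Gamma^\top\Gamma$, the matrix $\bar C\Gamma$ has full column rank. The hypothesis therefore provides $F'$ such that $S=F'\bar C$ satisfies $S\Gamma=I$ and $S\mathcal U=\{0\}$. Put

$$
\Pi=\Pi_{\mathcal G^\perp}=I-\Gamma(\Gamma^\top\Gamma)^{-1}F\bar C,
$$

$$
H_i'=H_i\Pi,\qquad Q'=Q\Pi-\lambda\Gamma S,\qquad P'=\Pi+S^\top S\succ0 .
$$

The differences $H_i'-H_i$ and $Q'-Q$ have the right factor $\bar C$, so they are realized by changing $L_{2,i}$ and $L_1$. Moreover, $\Gamma^\top P'=F'\bar C$, and this matrix vanishes on $\mathcal U$.

Write $z=\Pi e$, $s=Se$ and $d^2=\sum_i\|Z_i^{1/2}(p_i-R_iz)\|^2$. Since $S\mathcal U=\{0\}$, we have $\|SB_ip_i\|\lesssim\|z\|+d$. By (6) and (7), the left side of (5) for the new gains is at most

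$$
-2\alpha\|z\|^2-d^2-2\lambda\|s\|^2+O\big(\|s\|(\|z\|+d)\big),
$$

with a constant independent of $\lambda$. For large $\lambda$, this is at most $-\alpha(\|z\|^2+\|s\|^2)=-\alpha e^\top P'e$. Thus (5) holds with rate $\alpha/2$. ∎

*Remark 2.* Let $N=1$ and $\mathcal U\not\perp\mathcal G$. The type is III if $\dim\mathcal U\ge2$ and $\mathcal U\not\subset\mathcal G$. In the remaining cases, it is I if $\mathcal W_1\subset\mathcal G+\mathcal U$, and II if not. None of these inclusions involves the gains. Hence, when $N=1$ and the condition of Theorem 3 fails, all designs with the given $T_1,T_2$ and multiplier have the same type.

*Remark 3.* The projection $\Pi$ is borrowed from linear unknown input observers [13], which eliminate the disturbance algebraically and have no layer. Theorem 2 limits the accuracy of the observer (3), not that of every estimator.

## 4. RECOVERING THE STATE DISTURBANCE WITHOUT A WINDOW FUNCTION

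In [1], $w_x$ is recovered by convolving $\hat w$ with a two-sided window, and the proof bounds the nonlinear term by the modulus at a distance of order $\sqrt\eta$. Combining Theorem 1 with a standard singular perturbation argument replaces this term by $\gamma(\Theta)$ and shows that the unfiltered injection suffices.

**Theorem 4.** *Let Assumptions 1–3 hold, and fix a design with $\rho>\rho_x$. There are $c_0,c>0$, depending only on the design, with the following property. If $f\in\mathcal F_\gamma$ and $\gamma(\Theta(\eta))\le c_0$, then each solution has a time $t_1$ such that*

$$
\|\hat w(t)-w_x(t)\|\lesssim\gamma(\Theta(\eta))+\exp(-c\beta/\eta)+\sup_{t-\beta\le\tau\le t}\|w_x(\tau)-w_x(t)\| \tag{19}
$$

*for all $\beta>0$ and $t\ge t_1+\beta$.*

*Proof.* Put $\Omega=(\Gamma^\top\Gamma)^{-1}$. By (4),

$$
\Omega\dot\sigma=w_x-\hat w+\varrho,\qquad\varrho=\Omega\Gamma^\top\Big(Qe+\sum_ib_i(e)\Big).
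$$

Theorem 1 and (11) give $\|\varrho\|\lesssim\gamma(\Theta)$ for large times. Choose $c_0$ so that this implies $\|\varrho\|\le(\rho-\rho_x)/2$. Then $\frac d{dt}\sigma^\top\Omega\sigma\le-(\rho-\rho_x)\|\sigma\|$ whenever $\|\sigma\|\ge\eta$. Hence $\|\sigma\|\lesssim\eta$ from some time $t_1$ on.

Fix $t$, and put $\sigma^*=\eta w_x(t)/\rho$ and $\tilde\sigma=\sigma-\sigma^*$. The injection is a monotone function of $\sigma$ and equals $w_x(t)$ at $\sigma^*$. It is linear within distance $\eta(1-\rho_x/\rho)$ of $\sigma^*$. Therefore, on $[t-\beta,t]$,

$$
\tilde\sigma^\top(\hat w-w_x(t))\ge\frac\rho\eta\|\tilde\sigma\|\min\Big\{\|\tilde\sigma\|,\ \eta\Big(1-\frac{\rho_x}\rho\Big)\Big\}\gtrsim\frac{\|\tilde\sigma\|^2}\eta .
$$

Let $\varepsilon$ be the sum of the first and last terms on the right of (19), and let $W=\tilde\sigma^\top\Omega\tilde\sigma$. Young's inequality gives $\dot W\le-2cW/\eta+O(\eta\varepsilon^2)$ for some $c>0$. Thus $\|\tilde\sigma(t)\|\lesssim\eta(\exp(-c\beta/\eta)+\varepsilon)$. Since the injection is $(\rho/\eta)$-Lipschitz, (19) follows. ∎

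## 5. EXAMPLES

In each example, $A=-I$, $G$ is the first coordinate vector, $y=x_1$, and there is no sensor disturbance. We take $T_1=P=I$, $T_2=0$, $L_1=0$, $L_{2,i}=0$, $F=1$ and $\rho\ge\rho_x=1$.

### 5.1. Example 1

Let $x\in\mathbb R^2$, $B_f=-I$, $C_q=I$ and $m(q,p)=2q^\top p$, so that $\mathcal F$ consists of the monotone maps of the plane. Condition (5) holds with $\alpha=1$, and the block is a rotor at $\mathcal G$. For $f(q)=LJq$ and $w_x\equiv1$, the error has the equilibrium

$$
e_1=\frac1{1+L^2+\rho/\eta},\qquad e_2=-Le_1 .
$$

For $1\le L\le\eta^{-1/2}$, the error has order $\eta L$. The constant bias $w_x-\hat w=(1+L^2)e_1$ has order $\eta L^2$, which is $\gamma(\Theta)$ for $\gamma(r)=Lr$. So the first term in (19) cannot be improved in general, and no window removes it.

With $\rho=1$ and $L=\eta^{-1/2}$, we get $|e_2|=\sqrt\eta/(2+\eta)$, against the bound $\sqrt\eta$ of [1]. If $f$ is instead known to consist of two scalar monotone blocks, the same gains have type I, and the error is $O(\eta)$ for all slopes.

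### 5.2. Example 2

Let $x\in\mathbb R^2$, $q=x_1$, $B_f=\operatorname{diag}(-1,1)$ and $m(q,p)=2qp_1-2p_2^2$. This class contains, for instance, $f(q)=(q^3,\tfrac{\sqrt3}2q^2)$. Condition (5) holds with $\alpha=3/4$. Since $\mathcal U_1=\mathcal G$ and $\mathcal W_1=\mathbb R^2$, the block is a leak and the type is II.

For $f(q)=(Lq,\sqrt L\,q)$ and $w_x\equiv1$, the equilibrium is

$$
e_1=\frac1{1+L+\rho/\eta},\qquad e_2=\sqrt L\,e_1 .
$$

The error has order $\eta\sqrt L$ for $1\le L\le1/\eta$.

### 5.3. Example 3

Let $x\in\mathbb R^3$. Take two monotone blocks with $q_1=x_1+x_2$, $q_2=(x_2,x_3)$ and $B_{f,i}=-C_{q,i}^\top$. Either block alone gives type I, because the first is scalar and the second has $\mathcal U_2\perp\mathcal G$. Together they give type II, because the second is a rotor at $\mathcal G+\mathcal U_1$. The type therefore cannot be found by inspecting the blocks one at a time.

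## 6. CONCLUSIONS

We determined the order of the worst-case error of BL-SMOs under the design conditions of [1], for blockwise incremental quadratic constraints and concave moduli of continuity. The kernels of the multipliers, together with the geometry of the design, select one of three laws. Over the whole multiplier class, the square-root bound is sharp exactly for types II and III, and the error is linear in the layer width for type I.

The general lower bounds use time-dependent nonlinearities and rapidly varying disturbances, although Examples 1 and 2 need neither. We have not classified the smaller worst cases obtained by excluding these, or classes defined by several simultaneous multipliers on one block.
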